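# The number of roundings in superadditive duals for mixed-integer conic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many rounding operations are needed to write down a superadditive dual function for a bounded, feasible conic program with constraints $\mathcal Ax\preccurlyeq_K b$. For any closed convex cone and a fixed number $p$ of integer variables, $O\big(\log\frac1\varepsilon\,(\log\log\frac{\|\mathcal A\|}{\delta\varepsilon})^p\big)$ roundings close all but an $\varepsilon$ fraction of the integrality gap, measured at feasibility tolerance $\delta$.

For pure integer programs with integral data over products of orthants, Lorentz cones and semidefinite cones, we prove a dichotomy. With $\mathcal A$ and the objective fixed, an exact dual with $(\log\|b\|)^{1+o(1)}$ roundings always exists. A number independent of $b$, as in the Blair–Jeroslow theorem, suffices when the only nonpolyhedral factor is a single Lorentz cone. Every other nonpolyhedral product, together with four linear inequalities, admits programs that need $\Omega(\log\|b\|)$ roundings, and $\Omega(\sqrt{\|b\|})$ if only the floor function is allowed.

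**Keywords.** Superadditive duality · Mixed-integer rounding · Chvátal functions · Split cuts

## 1 Introduction

Let $K$ be a closed convex cone in a Euclidean space $\mathbf E$, with dual cone $K^\star$. Let $\mathcal A\colon\mathbb R^n\to\mathbf E$ be linear and $b\in\mathbf E$. For $p\ge1$, put $\mathbb M=\mathbb Z^p\times\mathbb R^{n-p}$ and split $x=(x_I,x_C)$ accordingly. We consider

$$z^*=\max\{c^\top x: x\in X_{\rm int}\},\qquad X=\{x: b-\mathcal Ax\in K\},\quad X_{\rm int}=X\cap\mathbb M. \tag{MICP}$$

Sign restrictions on the variables are counted among the constraints. **Throughout, $X$ is bounded and $X_{\rm int}\ne\emptyset$.**

The superadditive dual minimizes $f(b)$ over superadditive, $K$-monotone functions $f\colon\mathbf E\to\mathbb R$ with $f(0)=0$ and

$$f(\mathcal Ax)\ge c^\top x\qquad\text{for all }x\in\mathbb M. \tag{1}$$

Such a function proves that $z^*\le f(b)$. Strong duality for conic programs is due to Morán, Dey and Vielma [MDV12] and Kocuk and Morán [KM19]. Ajayi, Gupte, Khademi and Schaefer [AGKS] give a finite-dimensional dual for integral data by tabulating $f$ on the integer points of an order interval. This table typically grows like a power of $\|b\|$.

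Linear integer programs need no table. Blair and Jeroslow [BJ82] proved that, for fixed rational $\mathcal A$ and $c$, one finite list of formulas contains an optimal dual function for every feasible $b$. The formulas are built from linear functions, nonnegative combinations and floors.

A finite list cannot work for curved cones. Each formula stays within a constant of a linear function, whereas the value function $\lfloor\sqrt{b_1b_2}\rfloor$ does not stay within a constant of any minimum of finitely many linear functions. The multipliers must therefore depend on $b$. What remains to be asked is how many roundings the formula needs.

### 1.1 Our Contributions

We prove an almost logarithmic upper bound for every cone when the number of integer variables is fixed. It does not depend on the numbers of constraints or continuous variables. Feasibility of our dual functions is expressed by linear equations and integrality conditions, without directional derivatives.

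For pure integer programs with integral data over the standard cones, we determine exactly when a bounded number of roundings suffices. In all other cases our upper bound is tight up to a power of $\log\log\|b\|$, and the floor function alone is exponentially weaker than mixed-integer rounding.

Each rounding corresponds to one split cut. We thus also obtain split-cut proofs of optimality, of almost linear length in the input size, for bounded linear integer programs in any fixed dimension.

Our bounds count operations. We do not bound the bit length of the multipliers or the time needed to find them, and we do not optimize the dependence on $p$.

### 1.2 Related Work

Santana and Dey [SD17] showed that cut-generating functions from linear integer programming can be adapted to give the integer hull of a bounded conic set. Other families of conic dual functions are studied in [AKM24], and conic integrality gaps in [KM25].

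Cook, Coullard and Turán [CCT87] bound the length of Chvátal–Gomory proofs of infeasibility in terms of the dimension. For proofs of optimality, their method gives a length proportional to the integrality gap, where ours is almost logarithmic in it. Split closures converge to the mixed-integer hull of a rational polytope [OM01, DW12], but possibly only in the limit [CKS90]. A polynomial split-cut algorithm is known for integer programs in the plane [Bas+21]. We know of no earlier polynomial bound on the length of split-cut optimality proofs in every fixed dimension. The size of a single split closure is a different question, treated in [BN26].

Our lower bound adapts the pyramid argument of [CKS90], whose pure integer version is developed in [Con+15]. The tetrahedron that we use occurs in the classification of Blanco and Santos [BS16].

### 1.3 Background on Rounding Functions

For $\alpha,\alpha'>0$, define

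$$R_{\alpha,\alpha'}(r,r')=\max_{j\in\mathbb Z}\ \min\{r+\alpha j,\ r'-\alpha'j\}.$$

This function is nondecreasing and vanishes at the origin. Adding the maximizing integers for two arguments shows that it is superadditive. With $\sigma=(r'-r)/(\alpha+\alpha')$, it equals

$$r+\alpha\lfloor\sigma\rfloor+\max\{0,\ (\alpha+\alpha')(\sigma-\lfloor\sigma\rfloor)-\alpha'\},$$

so it is the mixed-integer rounding operation of Nemhauser and Wolsey [NW90].

**Definition 1.** A *circuit* is a finite sequence of functions $\mathbf E\to\mathbb R$, called nodes. Each node is one of the following:

1. a linear function $\langle y,\cdot\rangle$ with $y\in K^\star$;
2. a positive linear combination of earlier nodes;
3. a *gate* $\lfloor g\rfloor$ or $R_{\alpha,\alpha'}(g,g')$, where $g,g'$ are earlier nodes.

We identify a circuit with its last node and discard unused nodes. Its *size* is the number of gates. A *Chvátal circuit* has only floor gates.

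Every circuit is superadditive and $K$-monotone, and vanishes at the origin. We call it *feasible* if it satisfies (1), and *optimal* if in addition $f(b)=z^*$. A circuit of size $k$ is specified by at most $2k+1$ vectors in $K^\star$ and $O(k^2)$ scalars.

## 2 Main Results and Outline

**Notation.** Logarithms are to base two, and $\Lambda(M)=\log\log(16+M)$. For a tolerance $\delta>0$, put

$$X^\delta=\{x:\operatorname{dist}(b-\mathcal Ax,K)\le\delta\},\qquad z_\delta=\max_{X^\delta\cap\mathbb M}c^\top x,\qquad \Delta_\delta=\max_{X^\delta}c^\top x-z^*.$$

The recession cone of $X$ is trivial. Hence there is a $\kappa>0$, depending only on $\mathcal A$ and $K$, with

$$\operatorname{dist}(b-\mathcal Ax,K)\ge\kappa\|x\|-\|b\|. \tag{2}$$

So $X^\delta$ is compact, and $z_\delta\to z^*$ as $\delta\to0$.

**Theorem 2.1.** *For every $p$ there is a constant $C_p$ with the following property. For every bounded, feasible instance of (MICP), every $\delta>0$ and every $0<\varepsilon\le\frac12$, there is a feasible circuit $f$ with $f(b)\le z_\delta+\varepsilon\Delta_\delta$ and size at most*

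$$C_p\,\log\frac1\varepsilon\ \Lambda\Big(\frac{\|\mathcal A\|}{\delta\varepsilon}\Big)^{p}.$$

Call $K$ *standard* if it is a product of half-lines, Lorentz cones of dimension at least three, and real positive semidefinite cones. We count the $2\times2$ semidefinite cone as a Lorentz cone.

**Theorem 2.2.** *Consider bounded, feasible instances with $p=n$, a standard cone $K$, and integral $\mathcal A,b,c$. Put $N=16+\|b\|+\|c\|$.*

1. *There is an optimal circuit of size $O(\log N\,(\log\log N)^n)$. The implied constant depends only on $\mathcal A$ and $K$.*
2. *Suppose $K$ is polyhedral, or its only nonpolyhedral factor is a single Lorentz cone. Then there is an optimal Chvátal circuit whose size is bounded in terms of $\mathcal A$, $c$ and $K$ alone.*
3. *For every other standard $K$, there are fixed $\mathcal A,c$ over $K\times\mathbb R^4_+$, with $n=4$, and an unbounded sequence of right-hand sides with the following property. Every optimal circuit has size $\Omega(\log\|b\|)$, and every optimal Chvátal circuit has size $\Omega(\sqrt{\|b\|})$.*

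A *split cut* for a convex set is a linear inequality that, for some $\pi\in\mathbb Z^p$, holds at all points of the set with $\pi^\top x_I\in\mathbb Z$. This agrees with the usual definition: the violating points form a convex set, so they lie between two consecutive hyperplanes.

**Corollary 2.3.**

1. *In the setting of Theorem 2.2, with $\mathcal A$ and $K$ fixed, $\operatorname{conv}X_{\rm int}$ is defined by inequalities each of which is obtained from $X$ by $(\log(16+\|b\|))^{1+o(1)}$ successive split cuts.*
2. *For fixed $n$, a bounded, feasible linear integer program with integral data of encoding length $L$ has a split-cut proof of $c^\top x\le z^*$ of length $O(L(\log L)^n)$.*

### 2.1 Outline of our Proofs

Conic duality eliminates the continuous variables and leaves a convex function on $\mathbb R^p$. Its minimum must be raised, by cuts, towards its minimum over $\mathbb Z^p$. Section 3 translates between cuts and gates.

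Section 4 constructs the cuts. As in [CCT87], the flatness theorem leaves a bounded number of parallel hyperplanes, which we treat by induction. The difficulty is that these hyperplanes do not define faces, so a cut on one of them cannot be rotated into a cut in the whole space. Instead, we approximate an extension of the cut with geometrically decreasing error. Each step is a problem in two integer variables, which we solve with continued fractions. To make the induction possible, all cuts must leave the function unchanged wherever it already exceeds the target level.

Section 5 treats integral right-hand sides. With one Lorentz cone, the integrality gap becomes bounded once the linear constraints are replaced by their integer hull. Every other nonpolyhedral standard cone admits a tall pyramid that cuts remove only slowly.

## 3 Circuits and Split Cuts

The *linearization* $\bar g$ of a node $g$ is the linear function obtained by deleting all floors and replacing each $R_{\alpha,\alpha'}(r,r')$ by $(\alpha'r+\alpha r')/(\alpha+\alpha')$. To the gates $\lfloor g\rfloor$ and $R_{\alpha,\alpha'}(g,g')$ we attach, respectively, the linear forms

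$$\pi(x)=\bar g(\mathcal Ax),\qquad \pi(x)=\frac{\bar g'(\mathcal Ax)-\bar g(\mathcal Ax)}{\alpha+\alpha'}.$$

To every node $g$ we attach the inequality $\bar g(\mathcal Ax)\le g(b)$. For a linear node it is valid on $X$. For a positive combination it is the same combination of earlier inequalities.

**Lemma 3.1.** *A circuit $f$ is feasible if and only if $\bar f(\mathcal Ax)=c^\top x$ for all $x$ and the form of every gate is integer-valued on $\mathbb M$. The inequality of a gate holds at every $x\in\mathbb R^n$ that satisfies the inequalities of its inputs and has $\pi(x)\in\mathbb Z$.*

*Proof.* We have $R_{\alpha,\alpha'}(r,r')\le(\alpha'r+\alpha r')/(\alpha+\alpha')$, with equality exactly when $(r'-r)/(\alpha+\alpha')$ is an integer. By induction over the nodes, $f(\mathcal Ax)\le\bar f(\mathcal Ax)$, with equality exactly when all gate forms are integers at $x$. If $f$ is feasible, then $c^\top x\le f(\mathcal Ax)\le\bar f(\mathcal Ax)$ on $\mathbb M=-\mathbb M$, which forces equality throughout. The converse is immediate.

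The last assertion is clear for a floor. For $e=R_{\alpha,\alpha'}(g,g')$ and $j=\pi(x)\in\mathbb Z$, we have

$$\bar e(\mathcal Ax)=\bar g(\mathcal Ax)+\alpha j=\bar g'(\mathcal Ax)-\alpha'j\le\min\{g(b)+\alpha j,\ g'(b)-\alpha'j\}\le e(b).\qquad\square$$

For the other direction we work with *polyhedral functions*, meaning maxima of finitely many affine functions on $\mathbb R^p$.

**Definition 2.** An affine function $h$ is a *cut* for a polyhedral function $F$ if $h\le F$ on $\{x:\pi^\top x\in\mathbb Z\}$ for some $\pi\in\mathbb Z^p$. A *derivation* from $F$ of length $T$ is a sequence $h_1,\dots,h_T$ in which $h_i$ is a cut for $\max\{F,h_1,\dots,h_{i-1}\}$. It *yields* $G$ if $\max\{F,h_1,\dots,h_T\}\ge G$. It has *excess* at most $B$ if $h_i\le F+B$ for all $i$.

We use the following facts without comment.

- A derivation from $F$ is also a derivation from any $F'\ge F$, and derivations can be concatenated.
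- A derivation remains one if $F$ and all cuts are multiplied by a positive number, increased by one affine function, or composed with an affine map having integer coefficients.
- If $F$ is $M$-Lipschitz, then so is every affine function below $F+B$.

A node $g$ *certifies* $h(x_I)=a^\top x_I+a_0$ if

$$g(\mathcal Ax)\ge c^\top x+a^\top x_I\ \text{ on }\mathbb M,\qquad g(b)\le-a_0.$$

**Lemma 3.2.** *Let $F$ be a maximum of finitely many affine functions, each certified by a linear node. If a derivation from $F$ of length $T$ yields the constant $-\gamma$, then there is a feasible circuit $f$ of size at most $T$ with $f(b)\le\gamma$.*

*Proof.* By linear programming duality, an affine function below a maximum of certified functions is a convex combination of them minus a nonnegative constant. It is therefore certified without a new gate. So it suffices to certify each cut with one gate.

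Let $h$ be a cut for the current maximum, and suppose it exceeds that maximum somewhere. It does so only inside one strip $k<\pi^\top x_I<k+1$ with $k\in\mathbb Z$. Duality on the two remaining half-spaces gives convex combinations $h',h''$ of certified functions, and $\alpha,\alpha'\ge0$, such that

$$h\le h'+\alpha(\pi^\top x_I-k),\qquad h\le h''-\alpha'(\pi^\top x_I-k-1)\qquad\text{on }\mathbb R^p.$$

Both multipliers are positive, since $h$ exceeds the maximum somewhere. In each inequality the two sides have the same gradient.

Let $g',g''$ certify $h',h''$, and put $g=R_{\alpha,\alpha'}(g',g'')$. Choosing $j=\pi^\top x_I$ in the definition of $R$ gives the required bound on $g(\mathcal Ax)$. Moreover, $g'(b)+\alpha j\le-h(0)$ for $j\le k$, and $g''(b)-\alpha'j\le-h(0)$ for $j\ge k+1$. Thus $g(b)\le-h(0)$. $\square$

## 4 Short Derivations

### 4.1 Two Integer Variables

The first lemma deals with a steep inequality that barely separates a lattice point. Replacing a normal vector by a Diophantine approximation goes back to Frank and Tardos [FT87]. Here we must also control the loss caused by repeated replacements.

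**Lemma 4.1.** *There is an absolute constant $c_0\in(0,1)$ with the following property. For $a\in\mathbb R^2$, let $G_a(x)=\max\{\|x\|_\infty,\ 1+a^\top x\}$. Then a derivation from $G_a$ of length $O(\Lambda(\|a\|))$ and excess at most $1$ yields $c_0$.*

*Proof.* Suppose $a=t\pi+e$ with $t\ge1$ and $\pi\in\mathbb Z^2$. Put

$$h(x)=\frac{1+\pi^\top x}{1+\|e\|_1}.$$

If $\pi^\top x\ge0$, then $1+\pi^\top x\le1+a^\top x-e^\top x\le(1+\|e\|_1)G_a(x)$. If $\pi^\top x\le-1$, then $h(x)\le0$. So $h$ is a cut, it satisfies $h\le\max\{G_a,1\}$, and it yields $G_\pi/(1+\|e\|_1)$. We call this a *step* from $a$ to $\pi$ with error $\|e\|_1$.

Let $m=\|a\|_\infty>8$. By symmetry, assume $a=m(1,\omega)$ with $0\le\omega\le1$. Let $r/q$ be the last convergent of $\omega$ with $q\le m^{2/3}$. If there is a next convergent $r'/q'$, then

$$|\omega-r/q|\le1/(qq'),\qquad|\omega-r'/q'|\le1/q'^2,\qquad|r'q-rq'|=1.$$

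If $\omega=r/q$ or $q'\ge m$, we step from $a$ to $(q,r)$ with error at most $1/q$. Otherwise we first step to $(q',r')$, with error at most $m/q'^2\le m^{-1/3}$, and then to $(q,r)$, with error $1/q$.

Thus at most two cuts replace $m$ by $q$, where $1\le q\le m^{2/3}\le m/2$. They lose a factor of at most $(1+m^{-1/3})(1+1/q)$. After $O(\Lambda(m))$ repetitions the norm is at most $8$. The product of the losses is bounded by an absolute constant, because the norms at least halve each time. A last step to $\pi=0$ has error at most $16$, and $G_0\ge1$.

By induction, every cut is at most $\max\{G_a,1\}\le G_a+1$. $\square$

**Lemma 4.2.** *Let $g(s,u)$ be a nonnegative $M$-Lipschitz polyhedral function on $\mathbb R^2$ with $\min_ug(0,u)=0$. Suppose $g\ge1$ when $|s|\ge1$, and also when $s=0$ and $u\in\mathbb Z$. Then a derivation from $g$ of length $O(\Lambda(M))$ and excess at most $2$ yields $c_1=c_0/18$.*

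*Proof.* After an integer translation, $g(0,\cdot)$ vanishes somewhere in $(0,1)$. Convexity gives

$$g(0,u)\ge|u-\tfrac12|-\tfrac12. \tag{3}$$

*Tilting.* Put $\varphi(s)=\min_ug(s,u)$. Let $d$ be the least positive number with $\max\{\varphi(d),\varphi(-d)\}=1$, so that $1/M\le d\le1$. Reflecting $s$ if necessary, assume $\varphi(d)=1$. Then $s/d\le g$ for $s\le0$ and, by convexity, for $s\ge d$. So $s/d$ is a cut of excess at most $1$. We add it and work with

$$g_1=\max\{g,\ s/d\}-s/(2d).$$

This function equals $g$ on $s=0$ and satisfies $g_1\ge|s|/(2d)$.

*Shearing.* Choose $P_\pm=(\pm d,u_\pm)$ with $g(P_\pm)\le1$. Then $g_1(P_\pm)\le\frac32$. Applying (3) at their midpoint gives $|\frac{u_++u_-}2-\frac12|\le\frac32$. Replace the coordinate $u$ by $u-js$, where $j$ is an integer nearest to $(u_+-u_-)/(2d)$. This unimodular change fixes the line $s=0$, and afterwards $|u_\pm-\frac12|\le2$.

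For any $P=(s,u)$, put $\tau=|s|/d$. For one choice of sign, $(P+\tau P_\pm)/(1+\tau)$ lies on $s=0$. By convexity and (3),

$$g_1(P)+\tfrac32\tau\ \ge\ |u-\tfrac12|-2\tau-\tfrac12(1+\tau).$$

Since $|s|\le\tau\le2g_1(P)$, we obtain

$$9g_1\ge\max\{|s|,\,-u,\,u-1\}. \tag{4}$$

*Cutting near the two lattice points.* By (4), the function $G=18g_1+u$ is at least $\max\{|s|,|u|\}$. Also $G(0,0)\ge1$. Hence $G\ge G_a$ for a subgradient $a$ of $G$ at the origin. Restricting to $s=0$ gives $|a_2|\le18M+1$. Evaluating at $P_\pm$ then gives $|a_1|=O(M/d)=O(M^2)$.

By Lemma 4.1, a derivation from $g_1$ of length $O(\Lambda(M))$ and excess at most $1/18$ yields $(c_0-u)/18$. By symmetry, another yields $(c_0-1+u)/18$. One of these two functions is at least $c_1$ whenever $u\in\mathbb Z$, so $c_1$ is now a cut.

Undoing the tilt, we have derived $c_1+s/(2d)$ from $g$. This equals $c_1$ on $s=0$, and $g\ge1$ for every other integer $s$. So $c_1$ is a final cut. The excess is at most $1+1/18$. $\square$

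### 4.2 Lifting Cuts from a Hyperplane

Write points of $\mathbb R^p$ as $(s,y)\in\mathbb R\times\mathbb R^{p-1}$.

**Lemma 4.3.** *Let $F$ be an $M$-Lipschitz polyhedral function, $\ell$ an affine function with $\ell\le F+B$, and $\pi\in\mathbb Z^{p-1}$. Suppose $\ell\le F$ when $|s|\ge1$, and also when $s=0$ and $\pi^\top y\in\mathbb Z$. For $0<\eta\le B/2$, a derivation from $F$ of length $O(\log(B/\eta)\,\Lambda(M/\eta))$ and excess at most $3B$ yields $\ell-\eta$.*

*Proof.* Let $v_0\le B$ be the maximum of $\ell-F$ on $s=0$. If $v_0\le\eta$, then $\ell-\eta$ is a cut. Otherwise $\pi\ne0$, and $\ell-v_0$ is a cut.

Suppose $\ell-v$ has been derived, with $\eta<v\le v_0$. Put

$$G=\frac{\max\{F,\ell-v\}-(\ell-v)}{v},\qquad g(s,u)=\min\{G(s,y):\pi^\top y=u\}.$$

Since $\|\pi\|\ge1$, the function $g$ is $(2M/\eta)$-Lipschitz, and it satisfies the hypotheses of Lemma 4.2. Compose the resulting derivation with the map $(s,y)\mapsto(s,\pi^\top y)$. This gives a derivation from $G$ that yields $c_1$.

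In the original scale, we have derived $\ell-(1-c_1)v$ using cuts that are at most $\max\{F,\ell-v\}+2v\le F+3B$. Repeating this $O(\log(B/\eta))$ times proves the lemma. $\square$

We use the flatness theorem [KL88] in the following form. For each $p$ there is an integer $w$ such that every bounded open convex set $S\subset\mathbb R^p$ without integer points has $\sup_S\pi^\top x-\inf_S\pi^\top x\le w$ for some primitive $\pi\in\mathbb Z^p$.

**Proposition 4.4.** *Let $F$ be a nonnegative $M$-Lipschitz polyhedral function on $\mathbb R^p$ with bounded sublevel sets and $F\ge1$ on $\mathbb Z^p$. Let $0<\varepsilon\le\frac12$ and $\Lambda=\Lambda(M/\varepsilon)$. Then a derivation from $F$ of length*

$$O_p\big(\log(1/\varepsilon)\,(\Lambda\log\Lambda)^{p-1}\big)$$

*yields $1-\varepsilon$, and all its cuts are at most $\max\{F,1\}$.*

*Proof.* We use induction on $p$. For $p=1$, the constant $1$ is a cut.

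Let $p\ge2$. It suffices to derive some constant $\theta=\theta(p)>0$ with $O_p((\Lambda\log\Lambda)^{p-1})$ cuts below $\max\{F,1\}$, where from now on $\Lambda=\Lambda(M)$. Indeed, suppose a constant $0\le\gamma<1-\varepsilon$ has been derived. Applying that statement to $(\max\{F,\gamma\}-\gamma)/(1-\gamma)$ multiplies $1-\gamma$ by $1-\theta$. This function is $(M/\varepsilon)$-Lipschitz, and the new cuts are again at most $\max\{F,1\}$ in the original scale. So $O_p(\log(1/\varepsilon))$ repetitions finish the proof.

We may assume $\min F<\frac12$. Then $\{F<1\}$ contains an open ball of radius $1/(2M)$, so its flat direction satisfies $\|\pi\|\le wM$. Make a unimodular change of coordinates with $s=\pi^\top x$. Its matrix can be chosen with entries bounded by a polynomial in $\|\pi\|$ for fixed $p$, so $\Lambda$ changes by a factor $O_p(1)$. After an integer translation, $F\ge1$ on $s=k$ for all integers $k\notin\{1,\dots,w\}$.

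**Claim 1.** *Let $H\ge F$ be polyhedral, with the same Lipschitz bound. Let $8^{-w}\le\lambda\le\frac12$ and $k\in\mathbb Z$, and suppose $H\ge2\lambda$ on $s=k-1$. Then a derivation from $H$ of length $O_p((\Lambda\log\Lambda)^{p-1})$ and excess at most $8\lambda$ yields a polyhedral function $H'$ with $H\le H'\le H+2\lambda$ and $H'\ge\lambda/4$ on $s=k$.*

*Proof of Claim.* Translate so that $k=0$, and put $H_0=H(0,\cdot)$. Apply the induction hypothesis to $H_0/\lambda$ with $\varepsilon=\frac12$. We get a derivation $h_1,\dots,h_T$ from $H_0$ that yields $\lambda/2$, with

$$T=O_p((\Lambda\log\Lambda)^{p-2}),\qquad h_i\le\max\{H_0,\lambda\}.$$

Discard the cuts that are at most $H_0$. If none remain, take $H'=H$.

We extend each $h_i$ to $\mathbb R^p$. For all $y,y'$,

$$H(1,y)+H(-1,y')\ge2\max\Big\{H_0\Big(\frac{y+y'}2\Big),\lambda\Big\}\ge h_i(y)+h_i(y').$$

Hence

$$\mu_-:=\sup_y\,\big(h_i(y)-H(-1,y)\big)\ \le\ \inf_y\,\big(H(1,y)-h_i(y)\big)=:\mu_+.$$

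Since $h_i-\lambda\le H_0$, the Hahn–Banach theorem gives a $\mu'$ with $h_i(y)-\lambda+\mu's\le H(s,y)$ everywhere. Setting $s=\pm1$ shows that $\mu_--\lambda\le\mu'\le\mu_++\lambda$. Choose $\mu\in[\mu_-,\mu_+]$ with $|\mu-\mu'|\le\lambda$, and put $\ell_i(s,y)=h_i(y)+\mu s$.

The convex set $\{H<\ell_i\}$ meets $s=0$ and avoids $s=\pm1$. Therefore

$$\ell_i\le H\ \text{ for }|s|\ge1,\qquad\ell_i\le H+2\lambda\ \text{ everywhere}. \tag{5}$$

Put $\eta=\lambda/(4T)$ and $H^i=\max\{H,\ \ell_1-\eta,\dots,\ell_i-i\eta\}$. Let $\pi_i$ be the integer vector for the cut $h_i$. Where $s=0$ and $\pi_i^\top y\in\mathbb Z$, we have $\ell_i-(i-1)\eta\le H^{i-1}$. By (5), Lemma 4.3 applies to these two functions with $B=2\lambda$.

It derives $H^i$ from $H^{i-1}$ with $O_p(\Lambda\log\Lambda)$ cuts, each at most $H^{i-1}+6\lambda\le H+8\lambda$. On $s=0$ we have $H^T\ge\lambda/2-T\eta=\lambda/4$. Take $H'=H^T$. $\square$

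Starting from $F$, apply the claim for $k=1,\dots,w$ with $\lambda_k=8^{1-k}/2$. After the $k$th application the function is at least $8^{-k}$ on $s=k$, which is the hypothesis of the next one. At the end, the constant $8^{-w}$ is a cut.

The whole derivation has excess at most $\max_k\big(2\sum_{j<k}\lambda_j+8\lambda_k\big)\le4$. Divide all its cuts by five. The result is a derivation from $F/5$, and hence from $F$. It yields $\theta=8^{-w}/5$, and its cuts are at most $(F+4)/5\le\max\{F,1\}$. $\square$

### 4.3 Proof of Theorem 2.1

If $c=0$, take $f=0$. Otherwise $\Delta:=\Delta_\delta>0$, because $X^\delta$ contains a neighbourhood of $X$. Put $D(x)=\operatorname{dist}(b-\mathcal Ax,K)$ and $\rho=2\Delta/\delta$, and define

$$\psi(x_I)=\min_{x_C}\ \big[\rho D(x)-c^\top x\big].$$

Let $x^*$ be optimal for (MICP). If $D(x)>\delta$, then $x^*+\frac{\delta}{D(x)}(x-x^*)\in X^\delta$ by convexity. Hence $c^\top x\le z^*+\Delta D(x)/\delta$, and so

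$$\rho D(x)-c^\top x\ge-z^*+\Delta D(x)/\delta.$$

By (2), $\psi$ is therefore finite and has bounded sublevel sets. Considering also the points with $D(x)\le\delta$, we get

$$\psi\ge-z_\delta\ \text{ on }\mathbb Z^p,\qquad\psi\ge-z_\delta-\Delta\ \text{ on }\mathbb R^p. \tag{6}$$

We have $\rho D(x)=\max\{\langle y,\mathcal Ax-b\rangle:y\in K^\star,\ \|y\|\le\rho\}$. Write $\mathcal A_I^\star,\mathcal A_C^\star$ for the two blocks of the adjoint of $\mathcal A$. The minimax theorem gives $\psi=\max_{y\in Y}h_y$, where

$$Y=\{y\in K^\star:\|y\|\le\rho,\ \mathcal A_C^\star y=c_C\},\qquad h_y(x_I)=(\mathcal A_I^\star y-c_I)^\top x_I-\langle y,b\rangle.$$

The node $\langle y,\cdot\rangle$ certifies $h_y$. Applying minimax over all of $x$ gives a $y_0\in Y$ for which $h_{y_0}$ is the constant $\min\psi$. The gradient of $h_y$ is thus $\mathcal A_I^\star(y-y_0)$, of norm at most $2\rho\|\mathcal A\|$.

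By compactness, finitely many $h_y$ have maximum greater than $\psi(0)$ on a large sphere about the origin. By convexity, this maximum has bounded sublevel sets and exceeds $\psi(0)\ge-z_\delta$ outside the sphere. Add $h_{y_0}$, and a maximizing $h_y$ for each integer point inside the sphere. The resulting polyhedral function $\tilde\psi$ satisfies (6).

Apply Proposition 4.4 to $F=1+(\tilde\psi+z_\delta)/\Delta$, which is $(4\|\mathcal A\|/\delta)$-Lipschitz. We obtain a derivation from $\tilde\psi$ that yields $-z_\delta-\varepsilon\Delta$. Since $(\Lambda\log\Lambda)^{p-1}=O_p(\Lambda^p)$, Lemma 3.2 gives the required circuit. $\square$

## 5 Integral Right-Hand Sides

In this section $p=n$, the cone is standard, and all data are integral.

### 5.1 A Single Lorentz Cone

Suppose the only nonpolyhedral constraint is $\|u(x)\|\le u_0(x)$. Then

$$X=\{x\in P:q(x)\le0\},\qquad q=\|u\|^2-u_0^2,$$

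where $P=\{x:Bx\le d\}$ consists of the linear constraints and $u_0\ge0$. For a $2\times2$ semidefinite constraint, use minus the determinant for $q$ and the trace for $u_0$. For polyhedral $K$, take $q=0$. In each case $q$ has integer coefficients, and neither its quadratic part $q_0$ nor $B$ depends on $b$.

Let $P_I=\operatorname{conv}(P\cap\mathbb Z^n)$. A *Chvátal–Gomory cut* replaces a valid inequality $a^\top x\le\beta$, with $a$ integral, by $a^\top x\le\lfloor\beta\rfloor$. We need two known facts.

- **(F1)** There are an integral matrix $B'$ and an integer $t$, depending only on $B$, such that $P_I=\{x:B'x\le d'\}$ for some $d'$, and $P_I$ is the $t$th Chvátal closure of $P$ [Coo+86; Sch86, Theorems 17.4 and 23.4].
- **(F2)** A rational polytope in $\mathbb R^n$ without integer points can be made empty by a number of successive Chvátal–Gomory cuts that is bounded in terms of $n$ [CCT87].

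**Lemma 5.1.** *There is a constant $r^*$, independent of $b$, such that every point of $X\cap P_I$ is within distance $r^*$ of $X_{\rm int}$.*

*Proof.* We use sign-compatible decompositions, as in [Coo+86]. The coordinates and the rows of $B'$ divide $\mathbb R^n$ into finitely many pointed cones according to their signs. Let $\mathcal G$ be a finite set of integer generators of their extreme rays.

Every vector $v$ can be written as $\sum_i\lambda_ig_i$ with $\lambda_i>0$ and linearly independent $g_i\in\mathcal G$ from one cone. If $x,x+v\in P_I$, then

$$x+\sum_i\mu_ig_i\in P_I\qquad\text{whenever }0\le\mu_i\le\lambda_i. \tag{7}$$

These points also lie in the coordinate box spanned by $x$ and $x+v$.

*Rounding a point with slack.* Write $x\in P_I$ as a convex combination of integer points $z\in P$ from a sufficiently large box, so as to minimize the mean of $\|z\|^2$. Suppose two points $z,z'$ in the support have $z'-z=\sum_i\lambda_ig_i$ with $\lambda_1>1$. Moving equal mass from them to $z+g_1$ and $z'-g_1$ would lower that mean, because $g_1^\top(z'-z-g_1)>0$.

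Hence the support has diameter at most $r=n\max_{g\in\mathcal G}\|g\|$. The mean of $q(z)$ is then at most $q(x)+D$, where $D=\max_{\|v\|\le r}q_0(v)$. Therefore

$$x\in P_I,\ \ q(x)\le-D\quad\Longrightarrow\quad\operatorname{dist}(x,X_{\rm int})\le r. \tag{8}$$

*A limiting argument.* Suppose the lemma fails. Take a sequence of right-hand sides and points $x\in X\cap P_I$ whose nearest points $z\in X_{\rm int}$ satisfy $\|x-z\|\to\infty$. Write $v=x-z=\sum_i\lambda_ig_i$. Pass to a subsequence on which the $g_i$ are fixed and each $\lambda_i$ either is bounded or tends to infinity. Let $W$ be the span of the $g_i$ of the second kind, and let $v_W$ be their contribution to $v$.

Fix $y\in W$ and $\sigma\in\{\frac13,\frac23\}$. By (7), the points $z+\sigma v\pm y$ eventually lie in $P_I$. Their distance from $x$ is eventually less than $\|v\|-r$. By (8) and the choice of $z$, the value of $q$ at these points exceeds $-D$. On the other hand, $q(z+\sigma v)\le0$ because $X$ is convex. So, eventually,

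$$|\nabla q(z+\sigma v)^\top y|\le D+q_0(y). \tag{9}$$

Scaling $y$ shows that $q_0\ge0$ on $W$. Its zero set $W_0\subseteq W$ is thus a rational subspace. For $y\in W_0$, applying (9) to large multiples of $y$ gives $\nabla q(z+\sigma v)^\top y\to0$ for both values of $\sigma$. Since $\nabla q$ is affine, $\nabla q(z)^\top y\to0$ as well. But $\nabla q(z)$ is an integer vector and $W_0$ has an integer basis. So $\nabla q(z)$ is eventually orthogonal to $W_0$.

Subtracting the expressions in (9) for the two values of $\sigma$ shows that $y^\top(\nabla^2q_0)v$ is bounded for every $y\in W$. The same holds with $v_W$ in place of $v$. Hence $v_W$ stays at bounded distance from $W_0$, and there are integer vectors $e\in W_0$ with $e-v_W/2$ bounded.

Eventually $z+e\in P_I$ by (7), and $q(z+e)=q(z)\le0$. Thus $z+e\in X_{\rm int}$, and its distance from $x$ is $\|v\|/2+O(1)$. This contradicts the choice of $z$. $\square$

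**Proposition 5.2.** *In this setting there is an optimal Chvátal circuit of size bounded independently of $b$.*

*Proof.* We derive $c^\top x\le z^*$ by a bounded number of Chvátal–Gomory cuts, starting from the inequalities

$$\langle y,\mathcal Ax\rangle\le\langle y,b\rangle,\qquad y\in K^\star\text{ rational}. \tag{10}$$

This suffices. Performing the same combinations and floors on the functions $\langle y,\cdot\rangle$ gives a circuit with $f(\mathcal Ax)=c^\top x$ on $\mathbb Z^n$ and $f(b)\le z^*$.

By (F1) and Carathéodory's theorem, each inequality of $B'x\le d'$ can be derived with at most $n+\dots+n^t$ cuts. Fix an integer $\Gamma>r^*\|c\|$. By Lemma 5.1, $c^\top x<z^*+\Gamma$ on $X\cap P_I$. The inequalities (10) define the compact set $X$. So finitely many of them, together with $B'x\le d'$, define a rational polytope whose integer points are $X_{\rm int}$ and on which $c^\top x\le z^*+\Gamma$.

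Suppose $c^\top x\le\gamma$ is valid for the current polytope, where $\gamma>z^*$ is an integer. The face $c^\top x=\gamma$ has no integer point, so (F2) empties it with a bounded number of cuts. These cuts can be rotated as in [CCT87]. If $a^\top x\le\beta$ is valid on the face, then $(a+\mu c)^\top x\le\beta+\mu\gamma$ is valid on the polytope for a large integer $\mu$. Rounding this inequality has the same effect on the face.

Once the face is empty, one more cut gives $c^\top x\le\gamma-1$. We repeat this $\Gamma$ times. $\square$

### 5.2 The Remaining Cones

Let $Q$ be the tetrahedron with vertex set $V=\{(1,0,0),(0,1,0),(-1,-1,0),(1,2,3)\}$. It is defined by

$$x_3\ge0,\qquad 3x_1+3x_2-2x_3\le3,\qquad 3x_1-6x_2+4x_3\le3,\qquad-6x_1+3x_2+x_3\le3.$$

**Lemma 5.3.** *Every integer point of $Q$ has $x_3\in\{0,3\}$. Every nonzero integer linear form takes two values on $V$ that differ by at least $2$.*

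*Proof.* An integer point with $x_3=j\in\{1,2\}$ would satisfy $x_1+x_2\le j$, $x_1-2x_2\le-j$ and $-2x_1+x_2\le0$. These add up to $0\le0$, so all are equations. Then $3x_1=j$, which is impossible.

If $(\pi_1,\pi_2)\ne0$, the values of $\pi$ on the first three vertices sum to zero and are not all zero. Otherwise $\pi$ takes the values $0$ and $3\pi_3$. $\square$

For a positive integer $m$, consider maximizing $t$ over $(x,t)\in\mathbb Z^4$, subject to $x\in Q$ and one of the two systems

$$\begin{pmatrix}m&t\\t&x_3\end{pmatrix}\succeq0,\ \ \begin{pmatrix}m&t\\t&3-x_3\end{pmatrix}\succeq0;\qquad\text{or}\qquad\begin{pmatrix}m&t&t\\t&x_3&0\\t&0&3-x_3\end{pmatrix}\succeq0. \tag{11}$$

Only the right-hand side depends on $m$, and $\|b\|=\Theta(m)$. The set $X$ is bounded, and Lemma 5.3 gives $z^*=0$.

**Proposition 5.4.** *Put $H_0=\frac34\sqrt m$. For either system in (11), an optimal circuit has size at least $\log_5H_0$, and an optimal Chvátal circuit has size at least $H_0$.*

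*Proof.* Let $o=(\frac14,\frac12,\frac34)$ be the centroid of $Q$. Let $S(H)$ be the convex hull of $V\times\{0\}$ and $(o,H)$. Substitution shows that $S(H_0)\subseteq X$.

We follow the inequalities of a feasible circuit, using Lemma 3.1. Suppose all inequalities before some gate hold on $S(H)$. Let $\pi^\top x+\pi_4t$ be the form of that gate, which has integer coefficients. The gate's inequality holds at all points of $S(H)$ where this form is an integer, and in particular on $V\times\{0\}$.

Suppose $H\ge5$. We claim that the inequality holds on $S(H/5)$.

- If $\pi_4\ne0$, the form takes integer values on both $\{o\}\times[0,1]$ and $\{o\}\times[H-1,H]$. So the inequality holds at $(o,H/5)$.
- If $\pi_4=0$ and $\pi^\top o\in\mathbb Z$, it holds at $(o,H)$.
- Otherwise $\pi_4=0$ and $k<\pi^\top o<k+1$ for an integer $k$. By Lemma 5.3, some $v\in V$ has $\pi^\top v\ge k+2$ or $\pi^\top v\le k-1$. The form then takes an integer value on the first half of the segment from $(o,H)$ to $(v,0)$. So the inequality holds at the midpoint of this segment, and hence at

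$$\tfrac25\Big(\frac{o+v}2,\frac H2\Big)+\tfrac15\sum_{v'\in V\setminus\{v\}}(v',0)=(o,H/5).$$

Now suppose the gate is a floor and $H\ge1$. Its inequality is $\pi^\top x+\pi_4t\le\lfloor\beta\rfloor$, where the form is at most $\beta$ on $S(H)$. If $\pi_4\ge1$, the value of the form at $(o,H-1)$ is at most $\beta-1$. If $\pi_4\le0$, that value is at most the maximum over $V\times\{0\}$. In both cases the inequality holds on $S(H-1)$.

The inequality of the last node is $t\le f(b)$. So $f(b)>0$ for every feasible circuit with fewer gates than stated. $\square$

### 5.3 Proof of Theorem 2.2 and Corollary 2.3

For part 1, inequality (2) shows that all points of $X^1$ have norm $O(N)$. Let $x\in X^1\setminus X$ be an integer point. Some block of $b-\mathcal Ax$ has a negative eigenvalue, where the eigenvalues of a Lorentz block $(u_0,u)$ are $u_0\pm\|u\|$. This eigenvalue is a nonzero root of an integer polynomial with coefficients of size $N^{O(1)}$. Its absolute value, and hence $\operatorname{dist}(b-\mathcal Ax,K)$, is therefore at least $N^{-O(1)}$.

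Consequently $z_\delta=z^*$ for some $\delta\le1$ with $1/\delta\le N^{O(1)}$, and $\Delta_\delta=O(N^2)$. Theorem 2.1 with $\varepsilon=1/(2+2\Delta_\delta)$ gives a feasible circuit of the required size with $f(b)\le z^*+\frac12$. Since $c$ is integral, $\lfloor f\rfloor$ is optimal.

Part 2 is Proposition 5.2.

In part 3, $K$ has two nonpolyhedral factors or a semidefinite factor of order at least three. So one of the systems (11) can be written over $K$ with integral data. We pad with zeros, and for a Lorentz factor we use

$$\begin{pmatrix}a&t\\t&a'\end{pmatrix}\succeq0\iff\|(a-a',2t)\|\le a+a'.$$

The proof of Proposition 5.4 uses only the set $X$ and the objective, so it applies to this representation. $\square$

For the corollary, recall from Lemma 3.1 that each gate of a feasible circuit gives one split cut. The polytope $\operatorname{conv}X_{\rm int}$ has integer vertices of norm $O(\|b\|)$. It is therefore defined by inequalities with integer normals of norm $(16+\|b\|)^{O(1)}$. Applying Theorem 2.2(1) to each normal proves the first assertion.

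For linear constraints, take $\delta=\frac12$. Then $z_\delta=z^*$, and both $\|\mathcal A\|$ and $\Delta_\delta$ are $2^{O(L)}$. Theorem 2.1, followed by one floor as above, proves the second assertion. $\square$

*Remark 1.* Integrality of $b$ is needed in Theorem 2.2(2). Replace (11) by $t\ge0$ and the single constraint

$$\begin{pmatrix}4/m&2x_3-3\\2x_3-3&9m/4-t\end{pmatrix}\succeq0.$$

This says that $t\le mx_3(3-x_3)$. The proof of Proposition 5.4 applies with $H_0=27m/16$.

*Remark 2.* We do not know whether the factor $(\log\log N)^n$ in Theorem 2.2(1) can be removed.
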